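# Sharp Signal Thresholds for Bayesian Selection of Impact Points with an Estimated Covariance

Claude

*Autonomous unpublished manuscript*

## Abstract

Berrendero, Coín and Cuevas (2026) model the mean of Gaussian functional data by an unknown number $p$ of sections of the covariance kernel. Their test of a zero mean keeps its contraction rates when the kernel is replaced by a uniformly consistent estimate. We determine how far this plug-in principle extends to the posterior of $p$. We consider covariances comparable to fractional Brownian motion of index $H$, means with finitely many components, uniform time instants, Gaussian coefficients, and a bounded prior on $p$ allowing at least two superfluous components.

With the true covariance, the posterior selects $p$ consistently. With the empirical covariance, it does so if the squared RKHS norm of the mean is below $1+H$, and fails if it is above. More generally, take any translation-invariant, positive semidefinite estimator with uniform error $O_{\mathbb P}(n^{-a})$ near a given covariance, where $0<a\le\min\{1/2,2H\}$. We show that it fails at some fixed nearby covariance once the squared norm exceeds $1-H+2H/a$, and we construct an estimator attaining this threshold. For Brownian-type data the threshold is thus $3/2$ for the empirical covariance and $5/2$ for the best root-$n$ estimator of this kind.

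## 1. Introduction

Many models in functional data analysis summarize a curve through a few time instants, known as impact points. For Gaussian data with covariance $K$, this happens naturally when the mean has the form $\mu=\sum_{j\le p}\beta_jK(t_j,\cdot)$. The likelihood ratio against a zero mean then involves only the values of the curve at $t_1,\dots,t_p$ (Berrendero et al., 2018).

Berrendero, Coín and Cuevas (2026), henceforth BCC, build a Bayesian test of $\mu\equiv0$ on this representation. They substitute an estimate for the unknown $K$, and prove that uniform consistency of the estimate preserves their contraction rates. They also read the posterior of $p$ as evidence of parsimony in a climate application, and propose variable selection through impact points as future work. This raises the question of whether the substitution remains harmless when $p$ itself is the target.

We show that, for rough processes, the answer depends on the signal strength $\Delta=\|\mu\|_K$, and that it is the *strong* signals that cause failure. The table gives our results for covariances comparable to Brownian motion, under assumptions (A1)–(A3) below.

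| Covariance used in the likelihood | Selects $p$ correctly | Overestimates $p$ |
|---|---|---|
| True | always | never |
| Empirical | $\Delta^2<3/2$ | $\Delta^2>3/2$ |
| Invariant estimators of rate $n^{-a}$, $0<a\le 1/2$ | $\Delta^2<1/2+1/a$, for an explicit estimator and all $K$ | $\Delta^2>1/2+1/a$, for every estimator and some $K$ |

Informally, estimating $K$ multiplies the variance of the score by $1+\Delta^2$, and the plug-in likelihood ignores this. Among finitely many candidate models, a constant factor would not affect consistency. A rough process, however, offers polynomially many nearly independent short increments, and two nearby impact points can fit the largest one.

The factor $1+\Delta^2$ is classical: it underlies Rao's (1948) test for additional information. Spurious short segments are familiar in change-point analysis, where they govern the choice of penalty (Yao, 1988; Zheng et al., 2022). Posterior consistency is known for the number of change points with known noise level (Lian, 2010), and for impact point regression, whose likelihood does not contain $K$ (Berrendero et al., 2025). Inconsistency for the number of mixture components has been traced to the prior (Miller and Harrison, 2014) or to a fixed misspecification (Cai et al., 2021). Here the model is correct, the prior works when $K$ is known, and the plug-in error can vanish at the parametric rate. To our knowledge, the thresholds and the lower bound over all invariant estimators are new.

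### 1.1 Preliminaries and Notation

We observe $X_1,\dots,X_n$ i.i.d. $\mathrm{GP}(\mu,K)$ with continuous paths on $[0,1]$. The sample mean is $\bar X_n$, and $\hat C_n$ is the empirical covariance with divisor $n-1$. The reproducing kernel Hilbert space (RKHS) of $K$ is $\mathcal H(K)$, with norm $\|\cdot\|_K$. For a kernel $L$ and $\tau=(t_1,\dots,t_p)$, put $L_\tau=[L(t_i,t_j)]$. We write $L\preceq L'$ if $L'-L$ is positive semidefinite.

For positive random variables, $U_n\lesssim V_n$ means that $U_n/V_n=O_{\mathbb P}(n^\varepsilon)$ for every $\varepsilon>0$. We write $U_n\simeq V_n$ if this holds in both directions.

### 1.2 Organization of the Paper

Section 2 sets up the model. Section 3 states the results, and Section 4 discusses their scope. All proofs are in Appendix A.

## 2. The Posterior of the Number of Components

Let $W_H$ be fractional Brownian motion with index $H\in(0,1)$. Given $t_0\le0$, let $K^H$ be the covariance of $t\mapsto W_H(t-t_0)$.

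**(A1)** There are $t_0\le0$ and $0<c\le C$ such that $cK^H\preceq K\preceq CK^H$.

Equivalently, the two RKHS's coincide and have equivalent norms. With $H=1/2$ this covers both rough processes simulated by BCC: Brownian motion ($t_0=0$) and the Ornstein–Uhlenbeck process ($t_0=-1$).

**(A2)** The mean is $\mu=\sum_{i=1}^k\beta_i^*K(t_i^*,\cdot)$, with $k\ge1$, distinct $t_i^*\in(0,1)$ and nonzero $\beta_i^*$.

**(A3)** Given $p$, the prior $\Pi_p$ makes all $t_j\sim\mathcal U[0,1]$ and $\beta_j\sim\mathcal N(0,\eta^2)$ independent, with $\eta>0$ fixed. The prior on $p$ is fixed and has support $\{0,1,\dots,P\}$, where $P\ge k+2$.

This is the BCC prior with its uniform choice of time instants, left unordered, and with $p=0$ standing for the spike. Writing $b=(\beta_1,\dots,\beta_p)'$, the posterior based on a covariance estimate $\hat K_n$ is
$$
\hat\Pi_n(p)\propto\Pi(p)\,m_p,\qquad
m_p=\int\exp\Big\{nb'\bar X_n(\tau)-\frac n2b'\hat K_{n,\tau}b\Big\}\,d\Pi_p(\tau,b),
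$$
with $m_0=1$. Selection is *consistent* if $\hat\Pi_n(k)\to1$ in probability.

Our first result covers the empirical covariance and its usual shrinkage versions.

**(A4)** For each $p$ there are $\sigma_n=O_{\mathbb P}(1/n)$ such that, for all $\tau$,
$$
(1-\sigma_n)\hat C_{n,\tau}\preceq\hat K_{n,\tau}\preceq\hat C_{n,\tau}+\sigma_nI_p .
$$

BCC recommend the OAS estimator of Chen et al. (2010). In the dense-grid limit its shrinkage weight is at most
$$
\frac{\iint\hat C_n^2+\big(\int\hat C_n(t,t)\,dt\big)^2}{(n+1)\iint\hat C_n^2},
$$
so it satisfies (A4). The version computed separately for each $\tau$ also does if $\min K>0$, because the off-diagonal entries of $\hat C_{n,\tau}$ then stay away from zero.

## 3. Asymptotic Theory

All rates are expressed through the exponents
$$
e_q(a)=-\frac q2+\Big\lfloor\frac q2\Big\rfloor\,\frac{a\,(\Delta^2+H-1)_+}{2H},\qquad \Delta=\|\mu\|_K .
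$$
For $a>0$, the exponent $e_2(a)$ changes sign at $\Delta^2=1-H+2H/a$.

### 3.1 Exact Rates for Known and Plug-in Covariance

**Theorem 1.** *Suppose (A1)–(A3) hold, and let $q\ge1$.*

*(i) If $\hat K_n=K$, then $m_{k+q}/m_k\simeq n^{-q/2}$.*

*(ii) If (A4) holds, then $m_{k+q}/m_k\simeq n^{e_q(1)}$.*

*In both cases $m_p/m_k=O_{\mathbb P}(e^{-cn})$ for $p<k$ and some $c>0$. Hence selection is always consistent in case (i). In case (ii) it is consistent if $\Delta^2<1+H$, whereas for $\Delta^2>1+H$ the posterior concentrates on the largest $p\le P$ with $p-k$ even.*

**Remark.** Below the threshold, $1-\hat\Pi_n(k)\simeq n^{\max\{-1/2,\,e_2(1)\}}$. The known-covariance exponent $-1/2$ is therefore preserved exactly when $\Delta\le1$, whatever the value of $H$.

**Example.** BCC simulate $K(t,s)=1.5\min(t,s)$ with $P=5$ and
$$
\mu=0.2K(0.15,\cdot)-0.3K(0.4,\cdot)+0.5K(0.75,\cdot).
$$
Here $\Delta^2=0.18225$, so under (A3)–(A4) the posterior concentrates on the correct value $p=3$. Tripling the mean gives $\Delta^2=1.64025$, and the posterior concentrates on $p=5$.

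### 3.2 On Optimality over Covariance Estimators

We next ask whether a better estimator removes the threshold. Call $\hat K_n$ *invariant* if it is a jointly measurable, positive semidefinite kernel that depends on the data only through the residuals $X_i-\bar X_n$. Such an estimator may smooth, threshold or shrink in any way. In the next theorem it may also use knowledge of $K_0$, $t_i^*$ and $\beta_i^*$.

**Theorem 2.** *Suppose (A3) holds. Let $K_0$ satisfy (A1), fix $(t_i^*,\beta_i^*)_{i\le k}$ as in (A2), and put $\Delta^2=\sum_{i,j}\beta_i^*\beta_j^*K_0(t_i^*,t_j^*)$. Let $0<\delta<1$ and $0<a\le\min\{1/2,2H\}$. Suppose $\hat K_n$ is invariant and $\|\hat K_n-K\|_\infty=O_{\mathbb P}(n^{-a})$ whenever the true covariance satisfies*
$$
(1-\delta)K_0\preceq K\preceq(1+\delta)K_0. \tag{1}
$$
*Then there is a $K$ satisfying (1), not depending on $n$, for which $\mu=\sum_i\beta_i^*K(t_i^*,\cdot)$ has norm $\Delta$ and, under $\mathrm{GP}(\mu,K)$,*
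$$
m_{p+q}/m_p\gtrsim n^{e_q(a)}\qquad\text{for all }p\ge0,\ q\ge1 .
$$
*In particular, if $\Delta^2>1-H+2H/a$, the posterior concentrates on $\{P-1,P\}$.*

Thus no invariant estimator converging at a polynomial rate on (1) works for all signal strengths. The following construction shows that every exponent $e_q(a)$ is best possible. Let $A_n$ be the set of $t\in[0,1]$ such that the fractional part of $2^nt$ is at most $e^{-\log^2n}$, and define
$$
\hat K_n^{(a)}(t,s)=\hat C_n(t,s)+\frac{n^{-a}}{\log n}\,\mathbb 1\{t=s\notin A_n\}. \tag{2}
$$

**Theorem 3.** *Suppose (A1)–(A3) hold, and let $0\le a\le1/2$. The estimator (2) is invariant and uniformly consistent, with $\|\hat K_n^{(a)}-K\|_\infty=O_{\mathbb P}(n^{-a})$. It satisfies*
$$
m_{k+q}/m_k\lesssim n^{e_q(a)}\quad(q\ge1),\qquad m_p/m_k=O_{\mathbb P}(e^{-cn})\quad(p<k).
$$
*Hence selection is consistent if $a>0$ and $\Delta^2<1-H+2H/a$, and for every $\Delta$ if $a=0$.*

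The diagonal term in (2) hides short increments. It is omitted on a thin set, which lets the true components be fitted without bias but has too little prior mass to attract superfluous ones.

**Remark.** A sample-size-dependent prior $\Pi(p)\propto n^{-cp}$ only moves the threshold, since failure still occurs when $e_2(a)>2c$. By Theorem 1, the stronger penalty $\Pi(p)\propto e^{-p\log^2n}$ restores consistency under (A4) for every $\Delta$.

## 4. Discussion

These results do not contradict the theorems of BCC, which compare $p=0$ with $p\ge1$. They show that the plug-in principle does not carry over to the number of components. Within the range of Theorem 2, demanding a faster covariance estimator strictly narrows the set of signals for which selection can be guaranteed.

We have not treated equality at the thresholds, smooth kernels, or estimators that use the sample mean. For $H<1/4$ and $2H<a\le1/2$, Theorem 2 applied with exponent $2H$ still gives a finite threshold, but it does not match Theorem 3. Finally, the failure relies on time instants being allowed to approach each other. A fixed grid, or the separation condition used by BCC for their null rate, excludes such pairs.

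## Appendix A. Proofs

Constants $c,C>0$ do not depend on $n$, and inequalities are asserted for large $n$. In expressions $n^{C\varepsilon}$, the constant does not depend on $\varepsilon$ either. We treat $O_{\mathbb P}(1)$ variables as bounded, at the cost of an event of arbitrarily small probability.

For $w=\sum_jc_j\delta_{s_j}$ with distinct atoms, write $f(w)=\sum_jc_jf(s_j)$ and $Lw=\sum_jc_jL(s_j,\cdot)$, and extend kernels bilinearly. Put $\|w\|^2=K(w,w)$ and $|w|^2=\sum_jc_j^2$. We identify $(\tau,b)$ with $\nu=\sum_j\beta_j\delta_{t_j}$ and set $\nu_*=\sum_i\beta_i^*\delta_{t_i^*}$. Then $\mu=K\nu_*$ and $\|\nu_*\|=\Delta$.

### A.1 Auxiliary Results

We use two classical facts about $Y\sim\mathrm{GP}(0,K)$. First, $\operatorname{Var}(W_H(t)\mid W_H(s):|s-t|\ge r)=c_Hr^{2H}$ for $0<r\le t$, with $c_H>0$ (Pitt, 1978). Conditional variances are minima of the covariance form, so (A1) gives, for finite $S$,
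$$
\operatorname{Var}\big(Y(t)\mid Y(s),\,s\in S\big)\ge c\operatorname{dist}(t,S\cup\{t_0\})^{2H}. \tag{3}
$$
Second, by Dudley's (1973) modulus of continuity and Fernique's (1970) theorem, $\mathbb E\|Y\|_*^2<\infty$, where
$$
\|f\|_*=\|f\|_\infty+\sup_{s\ne t}\frac{|f(t)-f(s)|}{|t-s|^H\sqrt{\log(e/|t-s|)}} .
$$

**Lemma 4.** *(i) Let $w$ have at most $m$ atoms. If its atoms in an interval $I$ are at distance at least $r$ from $t_0$ and from its other atoms, then $|w(I)|\le C_mr^{-H}\|w\|$.*

*(ii) Every $f\in\mathcal H(K)$ satisfies $\sup_{|t-s|\le h}|f(t)-f(s)|=o(h^H)$ as $h\to0$.*

*Proof.* (i) Order the atoms as $t_0=s_0<s_1<\dots<s_m$, ignoring any atom at $t_0$. By Pitt's result, the correlation matrix of the increments of $W_H(\cdot-t_0)$ over the intervals $[s_{j-1},s_j]$ has determinant at least $c^m$. Its trace is $m$, so its least eigenvalue is bounded below. Summation by parts gives
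$$
\|w\|^2\ge c_m\sum_jw([s_j,1])^2(s_j-s_{j-1})^{2H}.
$$
Now $w(I)$ is a difference of two tail masses, each either zero or attached to a gap of length at least $r$.

(ii) We have $|f(t)-f(s)|\le C\|f\|_K|t-s|^H$, so it suffices to check the claim on a dense subspace. The sections of $K^H$ span one, and they are Hölder of order $\min\{2H,1\}>H$. ∎

Let $\ell(\nu)=n\bar X_n(\nu)-\frac n2\hat C_n(\nu,\nu)$ and $\ell_*=\ell(\nu_*)$. For $w=\nu-\nu_*$,
$$
\ell(\nu)-\ell_*=\sqrt nR_n(w)-\frac n2\hat C_n(w,w),\qquad R_n=\sqrt n(\bar X_n-\hat C_n\nu_*). \tag{4}
$$

**Lemma 5.** *We can write $R_n=\sqrt{\kappa_n}\,G_n+\zeta_n\mu$, where $G_n\sim\mathrm{GP}(0,K)$, $\zeta_n=O_{\mathbb P}(1)$, and $\kappa_n\to1+\Delta^2$ in probability. In particular, $\|R_n\|_*=O_{\mathbb P}(1)$.*

*Proof.* An orthogonal transformation of the sample gives i.i.d. $Y_0,\dots,Y_{n-1}\sim\mathrm{GP}(0,K)$ with $Y_0=\sqrt n(\bar X_n-\mu)$ and $\hat C_n=(n-1)^{-1}\sum_{i\ge1}Y_i\otimes Y_i$. Put
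$$
\xi_i=Y_i(\nu_*)/\Delta,\qquad Y_i^\perp=Y_i-\xi_i\mu/\Delta,\qquad V=\sum_{i\ge1}\xi_i^2 .
$$
The $\xi_i$ are standard normal. They are independent of the $Y_i^\perp$, which have covariance $K^\perp=K-\mu\otimes\mu/\Delta^2$. Substituting,
$$
R_n=\Big[\frac{\xi_0}\Delta+\sqrt n\Big(1-\frac V{n-1}\Big)\Big]\mu+\Big[Y_0^\perp-\frac{\sqrt n\,\Delta}{n-1}\sum_{i\ge1}\xi_iY_i^\perp\Big]. \tag{5}
$$
Given the $\xi_i$, the second bracket is $\mathrm{GP}(0,\kappa_nK^\perp)$ with $\kappa_n=1+n\Delta^2V/(n-1)^2$. Divide it by $\sqrt{\kappa_n}$ and add $\xi_0\mu/\Delta$ to obtain $G_n$. ∎

**Lemma 6.** *Fix $m$ and let $D(w)=n\|w\|^2+|w|^2$. With probability tending to one, every $w$ with at most $m$ atoms satisfies*
$$
n\big|\hat C_n(w,w)-\|w\|^2\big|\le n^{-1/3}D(w),\qquad \sqrt n\,|R_n(w)|\le C\sqrt{D(w)\log n}.
$$

*Proof.* With probability tending to one, $\|G_n\|_*\le n$ and $\max_i\|Y_i\|_*\le n$. Rounding the atoms to a grid of mesh $n^{-10/H}$ then changes each of $\|w\|$, $G_n(w)$ and $\hat C_n(w,w)^{1/2}$ by at most $n^{-2}|w|$.

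There are at most $n^C$ rounded supports. On each, in a $K$-orthonormal basis, $G_n$ is a standard normal vector and $\hat C_n$ is a normalized Wishart matrix, both of dimension at most $m$. By Bernstein's inequality and a union bound, with probability tending to one all these vectors have norm at most $C\sqrt{\log n}$, and all these matrices are within $C\sqrt{\log n/n}$ of the identity. Undoing the rounding and using $|\mu(w)|\le\Delta\|w\|$ gives both claims. ∎

### A.2 Upper Bounds for the Marginal Likelihoods

We treat three cases together, with the following parameters.

| Case | $\kappa$ | $\rho$ | $A$ | $\omega$ |
|---|---|---|---|---|
| Known $K$ | $1$ | $1/n$ | $[0,1]$ | $1$ |
| (A4) | $1+\Delta^2$ | $1/n$ | $[0,1]$ | $1$ |
| Estimator (2) | $1+\Delta^2$ | $n^{-a}/\log n$ | $A_n$ | $e^{-\log^2n}$ |

In the first case, replace $\hat C_n$ by $K$ in (4). Then $R_n=G_n=Y_0$, $\kappa_n=1$ and $\zeta_n=0$, and Lemma 6 still holds. Put
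$$
h_0=n^{-1/(2H)},\qquad h=\rho^{1/(2H)}\ge h_0,\qquad B_n=(\omega h_0n^{-1/2})^k .
$$
The scale $h_0$ is the usual localization rate for an impact point (McKeague and Sen, 2010).

**Proposition 7.** *In all three cases, $m_k\gtrsim e^{\ell_*}B_n$, and $m_p/m_k=O_{\mathbb P}(e^{-cn})$ for $p<k$. Moreover, for $q\ge0$,*
$$
m_{k+q}\lesssim e^{\ell_*}B_n\,n^{-q/2}\,h^{-\lfloor q/2\rfloor(\kappa+H-2)_+}.
$$

*Proof.* Let $\hat\ell(\nu)$ be the exponent in $m_p$, and let $w=\nu-\nu_*$. Define
$$
F(w)=\sqrt nR_n(w)-\frac n2\|w\|^2,\qquad
\mathcal E(\nu)=n\|w\|^2+|b|^2+n\rho\sum_{t_j\notin A}\beta_j^2 .
$$
Use (4), Lemma 6 and, under (A4), the inequality $\hat C_n(\nu,\nu)\le2\hat C_n(w,w)+2\hat C_n(\nu_*,\nu_*)$. For almost all $\nu$ they give
$$
\hat\ell(\nu)-\ell_*\le F(w)-\frac{n\rho}2\sum_{t_j\notin A}\beta_j^2+Cn^{-1/3}\mathcal E(\nu)+C. \tag{6}
$$
If all $t_j\in A$, they also give
$$
\hat\ell(\nu)-\ell_*\ge\sqrt nR_n(w)-\frac n2(1+n^{-1/3})\|w\|^2-C|b|^2-C. \tag{7}
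$$
Fix a small $\varepsilon>0$.

*Step 1: the true dimension.* For $p=k$, restrict to $t_i\in A$, $|t_i-t_i^*|\le n^{-\varepsilon}h_0$ and $|\beta_i-\beta_i^*|\le n^{-1/2}$. This set has prior mass at least $cn^{-k\varepsilon}B_n$. On it, $\sqrt n\|w\|\le C$ and $\sqrt n|R_n(w)|\le C\|R_n\|_*$. By (7), $m_k\gtrsim e^{\ell_*}B_n$.

*Step 2: localization.* By (6) and Lemma 6,
$$
\hat\ell(\nu)-\ell_*-\frac{|b|^2}{4\eta^2}\le C\log n-c\,\mathcal E(\nu). \tag{8}
$$
The remaining factor $e^{-|b|^2/(4\eta^2)}$ of the prior density is integrable. If $p<k$, some $t_i^*$ is at a fixed distance from all the $t_j$. Lemma 4(i) then gives $\|w\|\ge c$, and (8) proves the exponential bound.

Now let $p=k+q$ and $\lambda=\log^2n$. By (8), the region $\mathcal E>\lambda^2$ contributes at most $n^Ce^{-c\log^4n}$ to $e^{-\ell_*}m_p$. For the estimator (2), configurations with more than $k$ instants in $A$ contribute at most $n^C\omega^{k+1}$. Both bounds are smaller than $B_n$ times any fixed power of $n$. Discard these regions and call the rest the *core*.

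On the core, link atoms of $w$ whose distance is less than $r=\lambda^{2/H}h_0$. The cluster containing $t_i^*$ has diameter at most $\bar r=(p+k)r\to0$. By Lemma 4(i), its total mass is at most $C/\lambda$ in absolute value. Instants outside $A$ have coefficients of size at most $\lambda/\sqrt{n\rho}\to0$, so they cannot cancel $-\beta_i^*$. The cluster therefore contains some $t_j\in A$.

After relabeling, which costs a constant factor, we have $t_i\in A$ and $|t_i-t_i^*|\le\bar r$ for $i\le k$. Write $s_j=t_{k+j}$ for the other instants. For the estimator (2) they all lie outside $A$, and in the other cases $n\rho=1$. Thus in every case
$$
n\|w\|^2+n\rho\sum_{j=1}^q\beta_{k+j}^2\le\lambda^2,\qquad |b|\le\lambda. \tag{9}
$$

*Step 3: counting configurations.* Let $S_*=\{t_0,t_1^*,\dots,t_k^*\}$ and $d_j=\operatorname{dist}(s_j,S_*\cup\{s_i:i\ne j\})$. Relabel so that $d_1\le\dots\le d_q$, and put
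$$
g_j=\operatorname{dist}(s_j,S_*\cup\{s_i:i<j\})\in[d_j,1],\qquad J=\{j:g_j>d_j\}.
$$
Outside a null set, all pairwise distances involving the $s_j$ are distinct. If $j\in J$, the nearest neighbor of $s_j$ is some $s_i$ with $i>j$, and $d_j\le d_i\le|s_i-s_j|=d_j$. At most two indices share a value of $d$, so $i=j+1$ and $g_{j+1}=d_{j+1}=d_j$. In particular $j+1\notin J$, and $|J|\le\lfloor q/2\rfloor$.

Round $\max\{d_j,h\}$ and $\max\{g_j,h\}$ up to powers of two, denoted $\bar d_j$ and $\bar g_j$. These numbers and $J$ define the *type* of a configuration. There are $O(\log^{2q}n)$ types.

Fix a type, and cover its configurations by products of dyadic intervals $I_j$ of length $\bar d_j$. The point $s_j$ lies within $\bar g_j$ of $S_*\cup I_1\cup\dots\cup I_{j-1}$, and these intervals have length at most $\bar d_j$. Given them, there are at most $C\bar g_j/\bar d_j$ choices for $I_j$. So $CN$ boxes suffice, where
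$$
N=\prod_{j=1}^q\frac{\bar g_j}{\bar d_j}\le\prod_{j\in J}\frac1{\bar g_{j+1}}. \tag{10}
$$
Subdivide into *cells* with sides at most $n^{-\varepsilon}\bar d_j$ for $s_j$ and at most $n^{-\varepsilon}h_0$ for $t_1,\dots,t_k$. This gives at most $n^{C\varepsilon}N$ deterministic cells.

*Step 4: prior mass of a cell.* Given $\tau$, condition (9) confines $b$ to a translate of $\{b'Mb\le\lambda^2/n\}$, where $M=K_\tau+\rho\operatorname{diag}(0_k,I_q)$. Factor $\det M$ into successive conditional variances and apply (3):
$$
\det M\ge c\prod_j\big((g_j-\bar r)_+^{2H}+h^{2H}\big)\ge c\lambda^{-4q}\prod_j\bar g_j^{2H}.
$$
The admissible $\tau$ in a cell have volume at most $C(\omega h_0)^k\prod_j\bar d_j$. Hence the core configurations of the given type in one cell have prior mass at most $n^\varepsilon\pi$, where
$$
\pi=B_nn^{-q/2}\prod_j\bar d_j\,\bar g_j^{-H}.
$$

*Step 5: likelihood on a cell.* We have
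$$
|\beta_i|\le\lambda n^{-1/2}h_0^{-H}\quad(i\le k),\qquad |\beta_{k+j}|\le C\lambda^3n^{-1/2}\bar d_j^{-H}.
$$
The first bound is part of (9). The second follows from Lemma 4(i) if $d_j\ge\max\{2\bar r,h\}$. Otherwise $\bar d_j\le C\lambda^{2/H}h$, and it follows from (9).

Move the instants of $\nu$ to the center of the cell, and let $\tilde w$ be the resulting value of $w$. The coefficient bounds give
$$
\sqrt n\|w-\tilde w\|+\sqrt n|R_n(w-\tilde w)|\le C\lambda^4n^{-\varepsilon H}.
$$
Since $\sqrt n\|w\|\le\lambda$, it follows that $F(w)\le F(\tilde w)+1$.

Let $\chi^2$ be the supremum of $G_n(v)^2/\|v\|^2$ over measures $v$ supported on the center's coordinates and the $t_i^*$. It is chi-squared with at most $p+k$ degrees of freedom. By (6) and Lemma 5,
$$
\hat\ell(\nu)-\ell_*\le\tfrac12\big(\sqrt{\kappa_n}\,\chi+\Delta|\zeta_n|\big)^2+C\le\tfrac12(\kappa+\varepsilon)\chi^2+C .
$$

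*Step 6: summation.* We use the fractional moment bound familiar from Derrida's (1981) random energy model. With $\theta=\kappa+2\varepsilon>1$,
$$
\sum_{\text{cells}}e^{(\kappa+\varepsilon)\chi^2/2}\le\Big(\sum_{\text{cells}}e^{(\kappa+\varepsilon)\chi^2/(2\theta)}\Big)^\theta .
$$
Each term of the inner sum has bounded expectation. By Markov's inequality, with probability tending to one that sum is at most $n^{C\varepsilon}N$ for all types simultaneously. Since $N\le n^C$, a type contributes at most $n^{C\varepsilon}\pi N^\kappa$ to $e^{-\ell_*}m_p$. By (10),
$$
\pi N^\kappa=B_nn^{-q/2}N^{\kappa-1}\prod_j\bar g_j^{1-H}\le B_nn^{-q/2}\prod_{j\in J}\bar g_{j+1}^{\,2-H-\kappa}.
$$
Finally, use $h\le\bar g_{j+1}\le1$ and $|J|\le\lfloor q/2\rfloor$, and sum over types. ∎

### A.3 A Lower Bound for Adding Components

For a continuous function $x$ and a measurable positive semidefinite kernel $L$, let
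$$
M_p=\int\exp\Big\{nx(\nu)-\frac n2L(\nu,\nu)\Big\}\,d\Pi_p(\nu).
$$
Let $Q$ be the probability measure obtained by normalizing this integrand, and put $R_\nu=\sqrt n(x-L\nu)$. Integrating out $j$ new coefficients gives $M_{p+j}/M_p=\int\Phi_j\,dQ$, where
$$
\Phi_j(\nu)=\int_{[0,1]^j}\det(I+n\eta^2L_\tau)^{-1/2}\exp\Big\{\frac12\sup_v\frac{R_\nu(v)^2}{L(v,v)+|v|^2/(n\eta^2)}\Big\}\,d\tau \tag{11}
$$
and $v\neq0$ is supported on $\tau$. In particular, if $L(t,t)\le C_0$ for all $t$, then
$$
M_{p+1}\ge(1+n\eta^2C_0)^{-1/2}M_p. \tag{12}
$$

From now on $h=n^{-\gamma}$, with $0<\gamma<1/(2H)$. A *dipole* is a measure $\delta_t-\delta_s$ with $h\le t-s\le3h$.

**Lemma 8.** *Fix $p\ge0$ and $\kappa',C_0,\varepsilon>0$. Let $L$ be deterministic with $L(t,t)\le C_0$. Let $x$ be a continuous Gaussian process with arbitrary mean and covariance $\Gamma/n$, where $\Gamma\preceq C_0K^H$. Suppose every dipole satisfies*
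$$
h^{2H}/C_0\le L(v,v)\le\Gamma(v,v)/\kappa' .
$$
*Then, for $n\ge n_0(H,\eta,\gamma,p,\kappa',C_0,\varepsilon)$,*
$$
\mathbb P\Big(\|x\|_*\le n,\ M_{p+2}<n^{-1-\varepsilon}h^{2-H-\kappa'}M_p\Big)\le n^{-2}.
$$

*Proof. Step 1: many nearly independent dipoles.* Fix $\nu$, a small $\varepsilon'>0$, and $(y,z)\in[0,h]\times[2h,3h]$. For $0\le j<N=\lfloor1/(4h)\rfloor$, put
$$
v_j=\delta_{z+4jh}-\delta_{y+4jh},\qquad Z_j=R_\nu(v_j)/\Gamma(v_j,v_j)^{1/2}.
$$
For $v=\sum_jc_jv_j$, the spectral representation of $W_H$ gives
$$
\Gamma(v,v)\le Ch^{2H}\int_{\mathbb R}\Big|\sum_jc_je^{\mathrm ij\theta}\Big|^2\,\frac{\min\{\theta^2,1\}}{|\theta|^{1+2H}}\,d\theta .
$$
The weight is integrable. Split its $2\pi$-periodization into a bounded part and a part with small integral. Since $\Gamma(v_j,v_j)\ge ch^{2H}$, the covariance matrix $\Sigma$ of the $Z_j$ then satisfies
$$
\Sigma\preceq C'I+\Sigma_1,\qquad \Sigma_1\succeq0,\qquad\operatorname{tr}\Sigma_1\le\varepsilon'N/2,
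$$
with $C'$ independent of $n,\nu,y,z$.

By Ky Fan's maximum principle, conditioning on any $m$ of the $Z_j$ lowers the sum of their variances by at most the sum of the $m$ largest eigenvalues of $\Sigma$. That sum is at most $C'm+\varepsilon'N/2$. We can therefore choose successively at least $cN$ of the $Z_j$, each with conditional variance at least $1-\varepsilon'$ given its predecessors.

Put $u^2=2(1-\varepsilon')^2\log N$. A normal variable of given variance is most likely to lie in $[-u,u]$ when it is centered. Conditioning successively, we get, whatever the means,
$$
\mathbb P\big(\max_j|Z_j|\le u\big)\le\Big(1-\frac{cN^{-1+\varepsilon'}}{\sqrt{\log N}}\Big)^{cN}\le\exp(-N^{\varepsilon'/2}).
$$

*Step 2: a fixed $\nu$.* By Fubini's theorem and Markov's inequality, with probability at least $1-e^{-n^c}$ we have $\max_j|Z_j|>u$ for at least half of the offsets $(y,z)$. The corresponding pairs of instants cover an area of at least $h^2/2$.

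For these pairs the exponent in (11) is at least $(1-o(1))\kappa'u^2/2$, because $nh^{2H}\to\infty$. The determinant is at most $Cn^2h^{2H}$, by Hadamard's inequality in the basis $(1,\pm1)/\sqrt2$. For small enough $\varepsilon'$, therefore,
$$
\Phi_2(\nu)\ge2n^{-1-\varepsilon}h^{2-H-\kappa'}.
$$
Let $\mathcal B$ be the random set of $\nu$ violating this inequality. We have shown that $\mathbb P(\nu\in\mathcal B)\le e^{-n^c}$ for every $\nu$. This settles $p=0$.

*Step 3: a posterior draw.* For $p\ge1$ we must handle the dependence of $Q$ on $x$. Work on the event $\|x\|_*\le n$. Jensen's inequality gives $M_p\ge e^{-Cn}$, while the region $|b|>n^3$ contributes at most $e^{-cn^6}$ to $M_p$.

Partition $[0,1]^p\times[-n^3,n^3]^p$ into at most $n^C$ deterministic boxes $U$, so small that $nx(\nu)$ oscillates by at most one on each. Let $Q_U$ be the probability measure on $U$ proportional to $e^{-nL(\nu,\nu)/2}\,d\Pi_p$. These measures do not depend on $x$, and
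$$
Q(\mathcal B)\le o(1)+e\sum_UQ_U(\mathcal B).
$$
The sum has expectation at most $n^Ce^{-n^c}$. Hence $Q(\mathcal B)\le1/2$ except with probability at most $n^{-2}$. Integrating $\Phi_2$ over the complement of $\mathcal B$ finishes the proof. ∎

### A.4 Proof of Theorem 1

Proposition 7 gives the upper bounds, the claim for $p<k$, and $m_k\simeq e^{\ell_*}B_n$. The lower bound in (i) follows from (12).

For the lower bound in (ii), let $L=(1+n^{-1/3})K$. Absorb the term $C|b|^2$ of (7) into a prior $\Pi_p'$ with a smaller fixed value of $\eta$. For $k\le p\le k+q$,
$$
m_p\ge ce^{\ell_*}\tilde m_p,\qquad \tilde m_p=\int\exp\Big\{\sqrt nR_n(w)-\frac n2L(w,w)\Big\}\,d\Pi_p' .
$$
Step 1 of Proposition 7 gives $\tilde m_k\gtrsim B_n$. Up to a factor independent of $p$, the integral $\tilde m_p$ is $M_p$ for the prior $\Pi'_p$ and $x=n^{-1/2}R_n+L\nu_*$. Note that $\|x\|_*=O_{\mathbb P}(1)$.

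By (5), given the $\xi_i$, this $x$ is Gaussian with $\Gamma=\kappa_nK^\perp$. Lemma 4(ii), applied to $\mu$, shows that $K^\perp(v,v)/K(v,v)\to1$ uniformly over dipoles. Thus, with probability tending to one, Lemma 8 applies conditionally for any fixed $\kappa'<1+\Delta^2$ and $\gamma<1/(2H)$. Letting these approach their bounds yields
$$
\tilde m_{p+2}/\tilde m_p\gtrsim n^{-1+(\Delta^2+H-1)/(2H)}.
$$
Combined with (12), this gives $\tilde m_{k+q}\gtrsim B_nn^{e_q(1)}$, as required.

The statements about the posterior follow from $e_{2j}(1)=je_2(1)$ and $e_{2j+1}(1)=je_2(1)-1/2$. ∎

### A.5 Proof of Theorem 2

We use the standard device of drawing the unknown parameter at random and then fixing a realization. Put $\mu_0=K_0\nu_*$ and $K^\perp=K_0-\mu_0\otimes\mu_0/\Delta^2$. The RKHS of $K^\perp$ is
$$
\mathcal H^\perp=\{\varphi\in\mathcal H(K_0):\varphi(\nu_*)=0\},
$$
with the inherited norm.

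*Step 1: perturbing the covariance.* Let $Y\sim\mathrm{GP}(0,K_0)$ and $\xi=Y(\nu_*)/\Delta$. For $\varphi\in\mathcal H^\perp$, let $K_\varphi$ be the covariance of $Y+\xi\varphi$. Then $K_\varphi\nu_*=\mu_0+\Delta\varphi$ and $K_\varphi(\nu_*,\nu_*)=\Delta^2$. Moreover,
$$
\big|K_\varphi(v,v)^{1/2}-K_0(v,v)^{1/2}\big|\le|\varphi(v)|\le\|\varphi\|_{K_0}K_0(v,v)^{1/2}. \tag{13}
$$
So $K_\varphi$ satisfies (1) if $\|\varphi\|_{K_0}<\delta/3$.

Let $\mathbb P_\varphi$ denote sampling from $\mathrm{GP}(K_\varphi\nu_*,K_\varphi)$. With $Y_i,\xi_i,Y_i^\perp,V$ defined as in Lemma 5 for $K_0$, we can represent the sample so that
$$
\sqrt n\bar X_n=\big(\sqrt n+\xi_0/\Delta\big)\mu_0+(\sqrt n\Delta+\xi_0)\varphi+Y_0^\perp . \tag{14}
$$
The residuals are functions of the pairs $(\xi_i,\ \xi_i\varphi+Y_i^\perp)$, $1\le i<n$.

*Step 2: randomizing the perturbation.* Let $P_l$ be the orthogonal projection in $\mathcal H^\perp$ onto the span of $K^\perp(j2^{-l},\cdot)$, $0\le j\le2^l$. Put $\theta_l=2^{-l}l^{-2}$ and $T=\sum_{l\ge1}\theta_lP_l$. This operator has finite trace. Draw $\varphi\sim\mathcal N(0,T)$ in $\mathcal H^\perp$, independently of the $Y_i$. Every ball centered at zero has positive probability.

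Expand $Y_i^\perp=\sum_jz_{ij}\psi_j$ in an orthonormal eigenbasis of $T$, where the $z_{ij}$ are independent standard normals. Write $\varphi_j$ for the coordinates of $\varphi$. Let $\mathcal F$ be the completed $\sigma$-field generated by all the $\xi_i$ and by the variables $\xi_i\varphi_j+z_{ij}$ with $i\ge1$. By invariance, $\hat K_n$ is $\mathcal F$-measurable.

Coordinatewise Gaussian conjugacy shows that, given $\mathcal F$, $\varphi$ is Gaussian with covariance $T(I+VT)^{-1}$. By (14), $\bar X_n$ is conditionally Gaussian with covariance $\Gamma/n$, where
$$
\Gamma(v,v)=K^\perp(v,v)+(\sqrt n\Delta+\xi_0)^2\big\langle K^\perp v,\ T(I+VT)^{-1}K^\perp v\big\rangle_{K_0}.
$$
Since $T\succeq\theta_lP_l$ and $t\mapsto t/(1+Vt)$ is operator monotone,
$$
\frac{\theta_l}{1+V\theta_l}P_l\preceq T(I+VT)^{-1}\preceq\frac1VI .
$$

Fix $0<\gamma<a/(2H)$. Then $\gamma<1$, because $a\le2H$. Choose $l$ with $2^l$ of order $n^{(1+\gamma)/2}$, so that $n\theta_l\to\infty$. Rounding a dipole $v$ to the grid of level $l$ gives
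$$
\|(I-P_l)K^\perp v\|_{K_0}\le C2^{-lH}=o(h^H).
$$
Also $K^\perp(v,v)/K_0(v,v)\to1$ by Lemma 4(ii). Let $\Omega_n=\{|\xi_0|\le\log n,\ |V/n-1|\le n^{-1/4}\}$. On this event $\Gamma\preceq CK^H$ and, uniformly over dipoles,
$$
\Gamma(v,v)=(1+\Delta^2+o(1))\,K_0(v,v). \tag{15}
$$

*Step 3: fixing the covariance.* Let $0<\varepsilon<1/2$. Let $\Omega_n'\in\mathcal F$ be the event that $\sup_t\hat K_n(t,t)\le4\|K_0\|_\infty$ and $|\hat K_n(v,v)/K_0(v,v)-1|\le\varepsilon$ for all dipoles.

By (15), on $\Omega_n\cap\Omega_n'$ Lemma 8 applies conditionally on $\mathcal F$, with $x=\bar X_n$, $L=\hat K_n$ and $\kappa'=(1+\Delta^2)/(1+2\varepsilon)$. Hence, for large $n$, the average over $\varphi$ of
$$
\mathbb P_\varphi\Big(\Omega_n\cap\Omega_n',\ \|\bar X_n\|_*\le n,\ m_{p+2}<n^{-1-\varepsilon+\gamma(\kappa'+H-2)}m_p\Big)
$$
is at most $n^{-2}$. These bounds are summable. For almost every $\varphi$, the displayed probability therefore tends to zero, simultaneously for all $p$ and all rational $\gamma,\varepsilon$. Fix such a $\varphi$ with $\|\varphi\|_{K_0}<\delta/3$, and set $K=K_\varphi$.

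Under $\mathbb P_\varphi$, the events $\Omega_n$ and $\{\|\bar X_n\|_*\le n\}$ have probability tending to one. So does $\Omega_n'$. Indeed, since $2H\gamma<a$, uniformly over dipoles
$$
|\hat K_n(v,v)-K(v,v)|=O_{\mathbb P}(n^{-a})=o_{\mathbb P}(h^{2H}),
$$
while $K(v,v)/K_0(v,v)\to1$ by (13) and Lemma 4(ii).

Letting $\varepsilon\downarrow0$ and $\gamma\uparrow a/(2H)$ gives
$$
m_{p+2}/m_p\gtrsim n^{-1+a(\Delta^2+H-1)/(2H)}.
$$
Iterating this bound and (12) proves the theorem. ∎

### A.6 Proof of Theorem 3

The kernel (2) is positive semidefinite and depends only on the residuals. For a fixed Gaussian law on a separable Banach space, the sample covariance has expected operator-norm error $O(n^{-1/2})$ (Koltchinskii and Lounici, 2017). In $\mathcal C[0,1]$ this gives $\|\hat C_n-K\|_\infty=O_{\mathbb P}(n^{-1/2})$, and hence the stated accuracy of (2).

The bounds on the ratios are the third case of Proposition 7, with $\kappa=1+\Delta^2$ and $h=(n^{-a}/\log n)^{1/(2H)}$. If $a=0$ or $\Delta^2<1-H+2H/a$, then $e_q(a)<0$ for every $q\ge1$, so selection is consistent. ∎
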